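# The Memory Cost of Learning in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to prepare an online learner for change is to run many restarted copies of it, typically about $\log T$ over $T$ rounds. We determine how much of this extra memory is needed in the worst case over problems. Our lower bounds are unconditional. They count only the bits kept between rounds and hold for all randomized algorithms, including those that never use the original learner.

For piecewise i.i.d. rewards, near-optimal shifting regret costs a factor $\Theta(\log\log T)$ in memory. A new algorithm, *Follow-The-Incumbent*, attains this factor, and a single shift already forces it. A guarantee on all intervals at once costs $\Theta(\log T/\log\log T)$. On arbitrary sequences, preserving the regret up to a constant factor costs $\Theta(\log T)$, so geometric covering is optimal. Under the logarithmic loss the gap is exponential: a problem that is learnable with $O(\log T)$ bits can require $T^{\Omega(1)}$ bits to track, and we find the exact exponent.

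## 1 Introduction

An agent that chooses among versions of a live system cannot assume that the best version stays the same. Traffic changes without warning, and old evidence becomes misleading. Muñoz Medina, Vassilvitskii and Yin [1] address this with Follow-The-Best-Interval (FTBI). It takes a learner designed for stationary data and keeps one copy of it for each of $\log T$ time scales.

The general methods for turning a stationary learner into an adaptive one share this design. The copies cost little when the learner is a pair of counters. When it is a large model, they can dominate the cost of the system. Lu and Hazan [10] single out this overhead as the main open problem in the area, and they reduce the number of copies at the price of polynomially larger regret.

Counting copies cannot settle how much memory is needed. An algorithm could compress the copies, share information among them, or solve the problem in some other way. We therefore ask:

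> If a problem can be learned with $M\ge\log T$ bits of memory, how many bits does it take to track it through changes?

Call the worst-case ratio of these two amounts the *overhead*. We determine it for four standard guarantees.

| Data | Guarantee | Overhead | Theorems |
|---|---|---|---|
| Piecewise i.i.d. | Expected shifting regret, up to polylogarithmic factors | $\Theta(\log\log T)$ | 1, 2 |
| Piecewise i.i.d. | All stationary intervals at once, up to polylogarithmic factors | $\Theta(\log T/\log\log T)$ | 3 |
| Arbitrary, bounded rewards | Square-root regret on each interval, up to a constant factor | $\Theta(\log T)$ | 4 |
| Arbitrary, logarithmic loss | Each interval, within a fixed factor $\gamma\ge1$ of the bound for unlimited memory | $T^{1/\lfloor\gamma\rfloor+o(1)}$ | 5 |

To our knowledge, all four lower bounds and the first upper bound are new. The other upper bounds use known covering schemes.

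The hard problems are constructed for the purpose. They rule out better general methods, while a particular problem may still allow a cheaper solution. We prove no lower bounds on running time and report no experiments.

Section 2 gives the model, Section 3 the algorithm, and Section 4 its analysis and the matching lower bounds. Section 5 treats arbitrary sequences. The remaining proofs are in the Appendix.

### 1.1 Expert Learning with Bounded Memory

In expert learning, a player picks a version in each round and then sees the reward of every version. Its regret is the reward it loses relative to the best version, which may change over time.

Change creates a specific demand on memory. On stationary data the player can look for large effects first and small effects later, reusing the same space. If a change can come at any time, it must keep looking for large effects while a slow test for a small effect is under way. The tests are then nested, and each one occupies space.

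Geometric covering runs tests at every scale all the time. We show that for expected regret it suffices to run a random, sparse subset of them, nested at most about $\log\log T$ deep. We also show that no encoding of the state avoids a cost of this order.

### 1.2 Related work

Shifting regret goes back to Herbster and Warmuth [2]. For two versions, $N$ stationary segments and gap $\Delta$, FTBI has regret $O(N^2\log^3T/\Delta^3)$ [1]. AdaNormalHedge [3] achieves $O(N\log T/\Delta)$. We do not sharpen the analysis of FTBI itself. Our subject is the cost of its design, for an arbitrary base learner.

For losses that admit logarithmic regret, starting a copy in every round gives the optimal rate [4, 5]. Hazan and Seshadhri [5] keep $O(\log T)$ copies and lose a factor $\log T$ in regret. György, Linder and Lugosi [6], and later Zhang et al. [7], interpolate between these cases: about $T^{1/k}$ copies lose a factor of order $k$. Theorem 5 shows that this tradeoff is optimal in memory.

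For bounded rewards, Daniely, Gonen and Shalev-Shwartz [8] obtain low regret on every interval from $O(\log T)$ copies, and Jun et al. [9] sharpen their bound. Lu and Hazan [10] use $O(\varepsilon^{-1}\log\log T)$ copies for regret $\tilde O(|I|^{(1+\varepsilon)/2})$ on each interval $I$. They also prove a limitation of the recursion behind their analysis, which does not apply to other algorithms.

Testing a running learner at random time scales is an idea from non-stationary bandits and reinforcement learning [11, 12, 13]. Our contribution to it is a schedule whose depth is always $O(\log\log T)$ and which still detects changes quickly at every scale.

Memory bounds for the static experts problem appear in [15, 16]. Sliding windows are known to increase the space needed for some streaming statistics [17], but a learner with low regret need not compute any prescribed statistic. Our Lemma 4 builds on the hide-and-seek argument of Shamir [14].

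## 2 Setup

Throughout, $\log$ has base 2, $C$ denotes a universal constant, and the horizon $T$ is known and larger than a universal constant.

In round $t\in[T]$ the learner chooses a version $x_t$ from a finite set. It then observes the vector $r_t$ of all rewards, each in $[0,1]$.

**Definition 1.** An *$S$-bit learner* has a random seed $\omega$ and states $\sigma_0,\sigma_1,\ldots\in\{0,1\}^S$, with $\sigma_0$ fixed. It acts by
$$x_t=\pi_t(\omega,\sigma_{t-1}),\qquad \sigma_t=U_t(\omega,\sigma_{t-1},r_t),$$
where $\pi_t$ and $U_t$ are arbitrary functions.

The clock, the random bits and all computation within a round are thus free. The functions may depend on the problem.

Let $\mathcal P$ be a family of distributions on reward vectors. As in [1], an *environment* over $\mathcal P$ is a fixed partition of $[T]$ into segments $\mathcal T_1,\dots,\mathcal T_N$, with a distribution from $\mathcal P$ for each segment. Rewards are independent across rounds. An interval is *stationary* if it lies within one segment.

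Let $d_t(x)=\max_y\mathbb E r_t(y)-\mathbb E r_t(x)$. The regret on an interval $I$ and the shifting pseudo-regret are
$$\mathrm{Reg}(I)=\sum_{t\in I}d_t(x_t),\qquad R_T=\mathbb E\,\mathrm{Reg}([T]).$$
The gap $\Delta_i\ge0$ is the difference between the two largest means on $\mathcal T_i$. We set $1/0=\infty$.

**Definition 2.** A learner is *$A$-accurate* for $\mathcal P$ if, on i.i.d. rewards from any member of $\mathcal P$, with probability at least $1-T^{-3}$ it has $d_t(x_t)\le A/\sqrt t$ for all $t\le T$.

We always take $A\ge4\sqrt{\ln T}$. By Hoeffding's inequality, Follow-The-Leader (FTL) on $K$ versions is $A$-accurate for all distributions, with $A=2\sqrt{\ln(2KT^4)}$.

## 3 Follow-The-Incumbent

Fix an $A$-accurate, $M$-bit learner $\mathcal B$. Let $x^s_t$ be the choice in round $t$ of a copy of $\mathcal B$ started in round $s$. Copies started in the same round share a seed.

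A *block* is an interval $[a2^j+1,(a+1)2^j]\subseteq[T]$ with integers $a,j\ge0$. Blocks have $H=\lfloor\log T\rfloor+1$ possible lengths. A *schedule* is a set of blocks.

Follow-The-Incumbent (FTI) obeys a single copy, the *incumbent*. On each scheduled block it also simulates a fresh copy, a *challenger*. A clear win by a challenger shows that the incumbent is out of date.

> **Algorithm 1: Follow-The-Incumbent**
>
> Set $s=1$. For $t=1,\dots,T$:
>
> 1. For each scheduled block $J$ that begins at $t$, start a challenger and set $L_J=V_J=0$.
> 2. Play $x_t=x^s_t$ and observe $r_t$.
> 3. Draw $\theta_t$ uniformly from $[0,1]$ and put $\bar r_t(x)=\mathbf 1\{r_t(x)\ge\theta_t\}$.
> 4. For each scheduled block $J=[p,q]$ containing $t$, add $\bar r_t(x^p_t)-\bar r_t(x_t)$ to $L_J$, and add $\mathbf 1\{x^p_t\ne x_t\}$ to $V_J$.
> 5. If some scheduled block $J=[p,t]$ has $p\ge s$ and $L_J>3A\sqrt{V_J}$, replace the incumbent by setting $s=t+1$.

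The rounding in step 3 keeps the counters integral. Each running copy therefore takes $M+O(\log T)$ bits.

The saving comes from the schedule. Let $m=\lceil\log\log T\rceil$ and define
$$q_i=\frac{2^{-2^i}}{2H}\quad(0\le i<m),\qquad q_m=0 .$$
Give each block an independent label, uniform on $[0,1]$. Process the blocks from longest to shortest, and let $c(J)$ be the number of scheduled blocks that strictly contain $J$. Schedule $J$ if its label is below $q_{c(J)}$. We call this the *sparse schedule*.

No round lies in more than $m$ scheduled blocks. The schedule can be drawn online, because $c(J)$ is the number of challengers already running when $J$ is considered.

## 4 Analysis

**Theorem 1.** *FTI with the sparse schedule uses $(\lceil\log\log T\rceil+1)(M+O(\log T))$ bits. In every environment over $\mathcal P$ and for every interval $I\subseteq\mathcal T_i$,*
$$\mathbb E\,\mathrm{Reg}(I)\le C\log^4T\cdot\min\Big\{A\sqrt{|I|},\ \frac{A^2}{\Delta_i}\Big\}.$$
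*Consequently, $R_T\le C\log^4T\cdot\min\{A\sqrt{NT},\ A^2\sum_i1/\Delta_i\}$.*

FTI is not told $N$ or the gaps. With $\mathcal B=$ FTL it has regret $\tilde O(\sum_i1/\Delta_i)$ for any number of versions, using exponentially fewer instances than FTBI.

Our main lower bound shows that no algorithm improves on this overhead by more than a constant factor.

**Theorem 2.** *For every $K\ge T^6$ there is a family $\mathcal P_K$ on $K+1$ versions with the following properties.*

*(a) It has a $5\sqrt{\ln T}$-accurate learner with $\log K+O(\log T)$ bits.*

*(b) Let $1\le h\le\frac14\log\log T$ be an integer. For every learner with at most $\frac h2\log K$ bits, there is an environment over $\mathcal P_K$ with at most one shift in which the expected regret on the last segment is at least*
$$T^{1/2+11^{-h}}.$$
*The gap of that segment is at least $T^{-1/2}$.*

In this range, $T^{11^{-h}}\ge2^{(\log T)^{1/8}}$, which exceeds every power of $\log T$. Either term of the minimum in Theorem 1 therefore requires overhead $\Omega(\log\log T)$. With constant overhead, one shift raises the regret by a polynomial factor.

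Theorem 1 controls each interval in expectation. Controlling all intervals at once needs much more memory.

**Theorem 3.** *(a) Let $b\ge2$ be a power of two, and schedule all blocks whose length is a power of $b$. Then FTI runs at most $2+\log_bT$ copies at a time. With probability at least $1-1/T$, every stationary interval has $\mathrm{Reg}(I)\le CA\sqrt{b|I|}$.*

*(b) Let $\gamma\ge\log T$ and suppose $h=\lfloor\log T/(16\log(8\gamma))\rfloor\ge1$. For every learner with at most $\frac h2\log K$ bits, there is an environment over $\mathcal P_K$ in which, with probability at least $1-1/T$, some stationary interval has $\mathrm{Reg}(I)>\gamma\sqrt{|I|}$.*

Taking $b$ and $\gamma$ polylogarithmic gives the second row of the table.

### 4.1 Proof of the Upper Bounds

For a segment with gap $\Delta$, write $\rho(n)=\min\{A\sqrt n,A^2/\Delta\}$. The first lemma describes the test.

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-1/T$, determined by the rewards, the $\theta_t$ and the seeds of the copies, on which the following hold for every segment.*

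*(a) A copy started in the segment has regret at most $2\rho(n)$ on any $n$ of the segment's rounds.*

*(b) An incumbent started in the segment is not replaced during the segment.*

*(c) Let $J$ be a scheduled block in the segment. If one copy is the incumbent throughout $J$ and has regret above $22\rho(|J|)$ on $J$, it is replaced at the end of $J$.*

The second lemma says that the sparse schedule rarely misses many given blocks. The blocks may depend on the past of the schedule, as the identity of the incumbent does.

**Lemma 2.** *Fix a round $p$ and a length $\ell$. Consider a list of distinct blocks of length $\ell$, all beginning at or after $p$, determined by the labels of the blocks that begin before $p$. For every $k\ge1$, the probability that the list has at least $k$ entries and none of the first $k$ is scheduled is at most $17H^2/k$.*

**Proof of Theorem 1.** Condition on rewards, thresholds and seeds for which $\mathcal G$ holds. Let $p=\min I$, and consider the copy that is the incumbent in round $p$. Its starting round is determined by the labels of blocks beginning before $p$. Call a block $J\subseteq I$ *bad* if this copy, when kept running, has regret above $22\rho(|J|)$ on $J$. A single round is never bad.

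Let $e$ be the last round of $I$ in which this copy is the incumbent. By Lemma 1(a,b), the rest of $I$ costs at most $2\rho(|I|)$.

Let $N_\ell$ be the number of bad blocks of length $\ell$ inside $[p,e]$. Partition $[p,e]$ into maximal blocks, of which there are at most $2H$. Split bad blocks in half until none remains. This yields at most $2H+\sum_\ell N_\ell$ parts, so
$$\mathrm{Reg}([p,e])\le22\rho(|I|)\Big(2H+\sum_\ell N_\ell\Big).$$

If $N_\ell>k$, then by Lemma 1(c) none of the first $k$ bad blocks of length $\ell$ is scheduled. Lemma 2 gives
$$\mathbb EN_\ell\le1+\sum_{k\le T}\frac{17H^2}k=O(H^3).$$
Summing over the $H$ lengths proves the interval bound, since the failure of $\mathcal G$ adds at most $1$. Summing over segments and using $\sum_i\sqrt{|\mathcal T_i|}\le\sqrt{NT}$ bounds $R_T$. ∎

**Proof of Theorem 3(a).** Work on $\mathcal G$, and define $p$, $e$ and bad blocks as above. No scheduled block inside $[p,e-1]$ is bad. Partition this interval into maximal scheduled blocks. At most $\min\{2b,|I|/\ell\}$ of them have length $\ell$. Hence
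$$\mathrm{Reg}(I)\le1+2A\sqrt{|I|}+22A\sum_{\ell=1,b,b^2,\dots}\min\Big\{2b\sqrt\ell,\frac{|I|}{\sqrt\ell}\Big\}.$$
The sum consists of two geometric series whose largest terms are at most $\sqrt{2b|I|}$. ∎

### 4.2 Proof of the Lower Bounds

In the hard family, each time scale has a candidate version whose name is announced only occasionally.

A *level* is a power of four in $[16,T]$. Let $z=(z_n)$ assign a *name* $z_n\in[K]$ to each level $n$. For a level $n$, define the distribution $D_{z,n}$ on versions $0,\dots,K$ as follows.

- Versions $1,\dots,K$ have independent Bernoulli rewards. Version $z_n$ has mean $\frac12+n^{-1/2}$, and the others have mean $\frac12$.
- Independently, each level $n'$ is *announced* with probability $1/n'$. The reward of version $0$ is a number in $[0,\frac14]$ that encodes the pairs $(n',z_{n'})$ for the announced levels.

The distribution $D_{z,\infty}$ is the same, except that all of the versions $1,\dots,K$ have mean $\frac12$. Let $\mathcal P_K$ consist of all these distributions.

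On stationary data the names can be tested one after another, which proves Theorem 2(a).

**Lemma 3.** *The family $\mathcal P_K$ has a deterministic $5\sqrt{\ln T}$-accurate learner with $\log K+O(\log T)$ bits.*

Now fix an $S$-bit learner with $S\ge1$, and draw the names independently and uniformly. Under $\mathbb P_0$, every round follows $D_{z,\infty}$. Under $\mathbb P_{n,I}$, the distribution changes to $D_{z,n}$ at the start of the interval $I$.

An arbitrary learner need not store any name explicitly. The next lemma extracts from its state a short list of versions that it is watching. To notice a shift, it must have the right name on the list for many rounds.

**Lemma 4.** *There are sets $W_t\ni x_t$ of at most $3ST$ versions, each determined by $(t,\omega,\sigma_{t-1},r_t(0))$, with the following property. For every level $n$ and interval $I$, the event*
$$E_{n,I}=\{z_n\in W_t\text{ for at most }n\text{ rounds }t\in I\}$$
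*satisfies $\mathbb P_{n,I}(E_{n,I})\ge e^{-9}\,\mathbb P_0(E_{n,I})^2$.*

We compare several scales. Let $\ell_1\le T$ and $g_1,\dots,g_h\ge\log T$ be powers of four, and define
$$n_i=\frac{\ell_i}{g_i},\qquad \ell_{i+1}=\frac{\ell_i}{16g_i^2}.$$
Call this a *ladder* if $\ell_{h+1}\ge1$. In a ladder, $n_1>\dots>n_h$ are levels.

The *windows of rank $i$* are the consecutive intervals of length $\ell_i$ that partition $[\ell_1]$. There are at most $\ell_1$ windows of ranks $1,\dots,h$ in total. For a window $I$ of rank $i$, abbreviate $E_I=E_{n_i,I}$ and $\mathbb P_I=\mathbb P_{n_i,I}$. Since $x_t\in W_t$, under $\mathbb P_I$ the event $E_I$ implies
$$\mathrm{Reg}(I)\ge\frac{\ell_i-n_i}{\sqrt{n_i}}\ge\frac12\sqrt{g_i\ell_i}.\tag{1}$$

If none of the events $E_I$ occurs, then $h$ names can be decoded from a single state and a short hint. A small learner cannot hold that much information.

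**Lemma 5.** *For every ladder, if $S\le\frac h2\log K$, then $\sum_I\mathbb P_0(E_I)\ge\frac12$, where the sum is over all windows.*

**Proof of Theorem 2(b).** Let $\ell_1$ and $G$ be the largest powers of four not exceeding $T$ and $T^{3\cdot11^{-h}}$, respectively. The bound on $h$ gives $G\ge\log T\ge16$.

Put $a_i=\ell_1/\ell_i$ and choose $g_i=Ga_i^5$. Then $a_1=1$ and $a_{i+1}=16G^2a_i^{11}$, so
$$a_{h+1}=(16G^2)^{(11^h-1)/10}\le T^{9/10}\le\ell_1 .$$
This is therefore a ladder.

By Lemma 5, some window $I$ of some rank $i$ has $\mathbb P_0(E_I)\ge1/(2ha_i)$. Regret is nonnegative, so Lemma 4 and (1) show that under $\mathbb P_I$,
$$\mathbb E\,\mathrm{Reg}(I)\ge\frac{e^{-9}}{4h^2a_i^2}\cdot\frac12\sqrt{Ga_i^4\ell_1}=\frac{e^{-9}}{8h^2}\sqrt{G\ell_1}\ge\frac{e^{-9}}{32h^2}\,T^{\frac12+\frac32 11^{-h}}.$$
For large $T$ this is at least $T^{1/2+11^{-h}}$, uniformly over the allowed $h$. Some fixed choice of names attains the average. The gap after the shift is $n_i^{-1/2}\ge T^{-1/2}$. ∎

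**Proof of Theorem 3(b).** Consider any ladder with $\ell_1\le T^{1/4}$. Divide the horizon into at least $\lfloor T^{3/4}\rfloor$ trials of length $\ell_1$, filling leftover rounds arbitrarily. In each trial, independently draw new names and a uniformly random window $I$, and use the environment of $\mathbb P_I$.

Given its seed and the earlier trials, the learner is again an $S$-bit learner. By Lemmas 4 and 5 and the Cauchy–Schwarz inequality, (1) holds in the trial with conditional probability at least $e^{-9}/(4\ell_1^2)$. The probability that it holds in no trial is thus at most
$$\exp\big(-\lfloor T^{3/4}\rfloor e^{-9}T^{-1/2}/4\big)\le1/T .$$
By averaging, the same bound holds for some fixed environment.

Finally, let every $g_i$ equal the power of four $g\in(4\gamma^2,16\gamma^2]$. Take $\ell_1=(16g^2)^h\le(8\gamma)^{4h}\le T^{1/4}$. The right side of (1) then exceeds $\gamma\sqrt{|I|}$. ∎

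**Remark.** The same proof matches the number of copies used by Lu and Hazan [10], for guarantees that hold on all stationary intervals at once. Fix $0<\varepsilon\le1/10$, and let $T$ be large in terms of $\varepsilon$. Start from $\ell_1=\Theta(T^{1/4})$, let $g_i$ be the least power of four that is at least $\ell_i^{2\varepsilon}$, and continue while $\ell_i\ge2^{\sqrt{\log T}}$. Then $\ell_{i+1}\ge\ell_i^{1-5\varepsilon}$, so $h=\Omega(\varepsilon^{-1}\log\log T)$. The regret in (1) is at least $\frac12|I|^{1/2+\varepsilon}$, which exceeds $\mathrm{polylog}(T)\,|I|^{(1+\varepsilon)/2}$.

## 5 Arbitrary Sequences

The learner of Lemma 3, like FTL, relies on stochastic data. We now give lower bounds for problems whose base learner works on every sequence. Definition 1 is unchanged, with the round's observation in place of $r_t$.

### 5.1 Bounded Rewards

Here an *expert* is a rule that maps past observations to a version. Regret on an interval is measured against the best expert on that interval. A base learner may be started in any round. It knows the round number but sees no earlier observations.

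Suppose the base learner has regret at most $A\sqrt n$ over its first $n$ rounds. Geometric covering [8, Theorem 1] then gives expected regret $O((A+\log T)\sqrt{|I|})$ on each interval. It keeps $O(\log T)$ copies, with one weight for each.

**Theorem 4.** *Let $k\ge8$ and $A\le T^{1/4}$ be positive integers, and suppose $h=\lfloor\log T/(12\log k)\rfloor\ge2$. There are a problem and an integer $M\in[T^{1/6},T]$ with the following properties.*

*(a) A learner with $M+O(\log T)$ bits, started in any round, has regret at most $A\sqrt{2n}$ over its first $n$ rounds, for every $n$ and every sequence.*

*(b) Every learner with at most $(h/2-1)M$ bits has expected regret at least $\frac16A\sqrt{k|I|}$ on some fixed sequence and interval $I$.*

Take $A\ge\log T$ and let $k$ be a large constant. Geometric covering loses only a constant factor in regret, and any method that does so needs overhead $\Omega(\log T)$.

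### 5.2 Logarithmic Loss

In each round the learner sees a context $v_t$, predicts a distribution $p_t$ on outcomes, observes $y_t$, and pays $-\log p_t(y_t)$. It competes with a class $\mathcal F$ of conditional distributions $f(y\mid v)$. These depend on neither the time nor the history. Regret is counted against members of $\mathcal F$ that have finite loss on the interval in question.

**Theorem 5.** *Let $1\le k\le\log(T/2)$ be an integer, and let $0<\delta\le\frac12$.*

*(a) Suppose a deterministic $M$-bit learner has regret at most $R$ on every sequence of length at most $T$. Then a learner with $kT^{1/k}(M+O(\log T))$ bits has regret at most $k(R+\log 2T)$ on every interval.*

*(b) There is a finite class with $R=\log|\mathcal F|=\Theta(\delta^{-1}\log(T/\delta))$ for which $O(kR)$ bits suffice for regret $R$ on every sequence of length at most $T$. For this class, every learner with at most*
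$$\frac{\delta^2\,T^{1/k}}{32k^2}$$
*bits has expected regret at least $(1-\delta)(k+1)(R+\log 2T)$ on some interval. This holds for data generated by members of $\mathcal F$ with at most one shift.*

Part (a) is essentially the scheme of [6, 7], and we include its short proof to fix the constant. Part (b) has three consequences.

- For fixed $k$, any fixed regret factor in $[k,k+1)$ costs overhead $T^{1/k+o(1)}$. In particular, a factor below 2 needs nearly linear memory.
- For fixed $k$ and $\delta$, static learning takes $O(\log T)$ bits, while tracking takes $\Omega(T^{1/k})$ bits.
- Take $\delta=\frac12$ and $k=\lfloor\log T/((c+3)\log\log T)\rfloor$. Unlimited memory gives interval regret $O(\log T)$, while $\log^cT$ bits force $\Omega(\log^2T/\log\log T)$. Thus the extra logarithm of the efficient method in [5] is unavoidable for general classes, up to a factor $\log\log T$.

## 6 Conclusion

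Adapting to change has an unavoidable cost in memory, and its size depends strongly on the guarantee. In the model of non-stationary A/B tests, $O(\log\log T)$ copies of a stationary learner suffice for near-optimal shifting regret, and no general method uses asymptotically less memory. For guarantees on all intervals and for logarithmic regret, the established covering schemes are already optimal.

Two questions remain. The first is the leading constant of the overhead in Theorems 1 and 2. The second is whether $O(\log\log T)$ copies can match the best logarithmic factors in the regret.

# Appendix

## A Proof of Lemma 1

Let $\mathcal G$ be the event that both of the following hold.

1. For all $s\le t$ in a common segment, $d_t(x^s_t)\le A/\sqrt{t-s+1}$.
2. For all $s\le p\le q$, with $V=|\{t\in[p,q]:x^p_t\ne x^s_t\}|$,
$$\Big|\sum_{t=p}^q\big[\bar r_t(x^p_t)-\bar r_t(x^s_t)-d_t(x^s_t)+d_t(x^p_t)\big]\Big|\le A\sqrt V.$$

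The first condition fails with probability at most $T^{-2}$.

The terms in the second are martingale differences with conditional range of length at most 2. They vanish when the two copies agree, and agreement is known before the round. Apply the Azuma–Hoeffding inequality to the sum over the first $v$ disagreements. For each $(s,p,v)$ the failure probability is at most $2e^{-A^2/2}\le2T^{-8}$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/T$.

**(a)** On any $n$ rounds of the segment, the copy's regret is at most $\sum_{j\le n}A/\sqrt j\le2A\sqrt n$. It can choose a suboptimal version only in its first $A^2/\Delta^2$ rounds, so its regret is also at most $2A^2/\Delta$.

**(b)** A block that could replace this incumbent during the segment lies inside the segment. On the $V_J$ rounds of disagreement, the incumbent's regret is at most $2A\sqrt{V_J}$. Condition 2 then gives $L_J\le3A\sqrt{V_J}$.

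**(c)** Write $\rho=\rho(|J|)$, and let $d>22\rho$ be the incumbent's regret on $J$. The challenger's regret is at most $2\rho$. On each disagreement, at least one of the two loses $\Delta$ or more. Hence $V_J\le\min\{|J|,(d+2\rho)/\Delta\}$.

Whichever term defines $\rho$, it follows that $A\sqrt{V_J}\le\sqrt{\rho(d+2\rho)}$. Since $d>22\rho$, we have $d-2\rho>4\sqrt{\rho(d+2\rho)}$. Therefore
$$L_J\ge d-2\rho-A\sqrt{V_J}>3A\sqrt{V_J}.\qquad∎$$

## B Proof of Lemma 2

We may assume $k\le T$. If $kq_0<2\ln T$, the claimed bound exceeds one. Otherwise let $i<m$ be the largest index with $kq_i\ge2\ln T$. Then
$$2^{-2^{i+1}}\le\frac{4H\ln T}k.\tag{2}$$
For $i+1<m$ this follows from the choice of $i$. For $i+1=m$ it follows from $2^{-2^m}\le1/T$.

Consider the entry $J$ in a given position of the list, when it exists. The blocks strictly containing $J$ are of two kinds. Those that begin before $p$ belong to the fixed collection of at most $H$ blocks containing $p-1$. The others number at most $H$, and their labels are independent and uniform given all labels of blocks beginning before $p$.

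After padding with dummy labels, the labels of all blocks strictly containing $J$ therefore lie among $2H$ independent uniform variables. If $c(J)>i$, then $i+1$ distinct variables among these are below $q_0,\dots,q_i$, respectively. This has probability at most
$$\prod_{j=0}^i2Hq_j=2\cdot2^{-2^{i+1}}.$$
By Markov's inequality and (2), the probability that more than $k/2$ of the first $k$ entries have $c(J)>i$ is at most $16H\ln T/k$.

Now condition on the labels of all blocks that begin before $p$ or are longer than $\ell$. This fixes the list and the values $c(J)$, and leaves the labels of the entries independent. If at least $k/2$ of the first $k$ entries have $c(J)\le i$, the probability that none is scheduled is at most $e^{-kq_i/2}\le1/T\le1/k$. Adding the two bounds proves the lemma. ∎

## C Proof of Lemma 3

The learner visits the levels in increasing order. At level $n$ it plays version 1 until $z_n$ is announced. It then plays $z_n$ for $u_n=\lceil8n\ln T\rceil$ rounds. If the average reward is at least $\frac12+\frac1{2\sqrt n}$, it plays $z_n$ from then on. Otherwise it forgets $z_n$ and moves to the next level. After the last level it plays version 1.

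The learner stores one name and a constant number of counters. Under $D_{z,\infty}$, all its choices are optimal.

Under $D_{z,n}$, consider a level $n'\le n$. The wait exceeds $u_{n'}$ with probability at most $T^{-8}$. By Hoeffding's inequality, a name other than $z_n$ is accepted with probability at most $T^{-4}$. The same bound holds for rejecting $z_n$ at level $n$.

With probability at least $1-T^{-3}$, the learner therefore settles on $z_n$ within $\sum_{n'\le n}2u_{n'}\le24n\ln T$ rounds. In any round $t$ until then,
$$d_t(x_t)\le n^{-1/2}\le5\sqrt{\ln T/t}.\qquad∎$$

## D Proof of Lemma 4

Write the rewards of versions $1,\dots,K$ in round $t$ as $(1+\xi_x)/2$, with $\xi\in\{\pm1\}^K$. Fix $(t,\omega,\sigma_{t-1},r_t(0))$, so that $\sigma_t$ is a function of $\xi$. For uniform $\xi$, define
$$\beta_{t,x}=\mathbb E[\xi_x\mid\sigma_t],\qquad \alpha_{t,x}=\mathbb E\beta_{t,x}^2\in[0,1].$$
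Let $\mathsf I$ denote mutual information in nats. Pinsker's inequality and the independence of the coordinates give
$$\tfrac12\sum_x\alpha_{t,x}\le\sum_x\mathsf I(\xi_x;\sigma_t)\le\mathsf I(\xi;\sigma_t)\le S .$$
Set $W_t=\{x_t\}\cup\{x:\alpha_{t,x}\ge1/T\}$. Its size is at most $2ST+1\le3ST$.

Fix $n$ and $I$, and put $\epsilon=n^{-1/2}\le\frac14$. Let $\mathcal H_t$ be generated by the seed, all names, all announcement times and the states $\sigma_0,\dots,\sigma_t$. It does not include the Bernoulli rewards themselves. Both $W_t$ and $\alpha_{t,z_n}$ are $\mathcal H_{t-1}$-measurable.

For $t\in I$, the shift multiplies the density of $\xi$ by $1+2\epsilon\xi_{z_n}$. It therefore multiplies the conditional law of $\sigma_t$ by $1+2\epsilon\beta_{t,z_n}$. On $\mathcal H_{\max I}$, the density of $\mathbb P_{n,I}$ with respect to $\mathbb P_0$ is
$$\Lambda=\prod_{t\in I}(1+2\epsilon\beta_{t,z_n}).$$

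Under $\mathbb P_0$, the variable $\beta_{t,z_n}$ has conditional mean zero. Since $(1+w)^{-1}\le1-w+2w^2$ for $|w|\le\frac12$,
$$\mathbb E_0\big[(1+2\epsilon\beta_{t,z_n})^{-1}\mid\mathcal H_{t-1}\big]\le\exp(8\epsilon^2\alpha_{t,z_n}).$$
Iterating gives
$$\mathbb E_0\Big[\Lambda^{-1}\exp\Big(-8\epsilon^2\sum_{t\in I}\alpha_{t,z_n}\Big)\Big]\le1.$$

On $E=E_{n,I}$, the sum in the exponent is at most $n+1$. Hence $\mathbb E_0[\Lambda^{-1}\mathbf 1_E]\le e^9$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(E)^2\le\mathbb E_0[\Lambda\mathbf 1_E]\;\mathbb E_0[\Lambda^{-1}\mathbf 1_E]\le e^9\,\mathbb P_{n,I}(E).\qquad∎$$

## E Proof of Lemma 5

Call a window of rank $i$ *crowded* if it contains at least $8g_i$ announcements of the levels $n_1,\dots,n_i$. The expected number of these announcements is at most $\frac43g_i$. By the Chernoff bound, the window is crowded with probability at most $2^{-8g_i}\le T^{-8}$.

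Let $F$ be the event that no window is crowded and no $E_I$ occurs. It suffices to show $\mathbb P_0(F)\le\frac14$.

**Nested windows.** Suppose $F$ holds, and let $I$ be a window of rank $i$. Call a round $t\in I$ *quiet* if the stretch $[t-2\ell_{i+1}+1,t]$ lies in $I$ and contains no announcement of $n_1,\dots,n_i$. At most $2\ell_{i+1}\cdot8g_i=n_i$ rounds of $I$ are not quiet.

More than $n_i$ rounds of $I$ have $z_{n_i}\in W_t$. One of them, $t_i$, is therefore quiet. If $i<h$, its stretch contains a window of rank $i+1$, and we repeat the argument there.

Starting from $[\ell_1]$, this produces rounds $u=t_h\le\dots\le t_1$ such that, for every $i$:

- $z_{n_i}\in W_{t_i}$;
- none of $n_1,\dots,n_i$ is announced during $[u,t_i]$.

**Decoding.** Fix the seed, all Bernoulli rewards, all announcement times and the names of the levels outside the ladder. Under $\mathbb P_0$, the tuple $(z_{n_1},\dots,z_{n_h})$ is still uniform on $[K]^h$.

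On $F$, this tuple is determined by the state $\sigma_{u-1}$, the rounds $t_1,\dots,t_h$, and the position of each $z_{n_i}$ in $W_{t_i}$. To see this, recover the names in the order $i=h,\dots,1$. The names already recovered, together with the fixed data, determine every observation in $[u,t_i]$. We can thus run the learner from $\sigma_{u-1}$, compute $W_{t_i}$, and read off $z_{n_i}$.

At most $2^S(3ST^2)^h$ tuples have such a description. Using $S\le\frac h2\log K$, $h\le\log T$ and $K\ge T^6$, we obtain
$$\mathbb P_0(F)\le\Big(\frac{3ST^2}{\sqrt K}\Big)^h\le\Big(\frac{3\log^2K}{K^{1/6}}\Big)^h\le\frac14.\qquad∎$$

## F Proof of Theorem 4

**The problem.** For $j\in[h]$, put $n_j=A^2k^{4j}$ and $\epsilon_j=k^{-2j}$. Let $M=2n_h$. Versions are bit strings of length at most $M$.

We lay out the rounds recursively. A *course* of rank 0 is empty. A course of rank $j\ge1$ consists of $k$ *lessons* of rank $j$. Each such lesson has three parts:

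1. One round without rewards, in which an $M$-bit message is shown.
2. A course of rank $j-1$.
3. A run of $n_j$ *quiz rounds*. In each, one string of length $M/n_j$, the *winner*, earns $\epsilon_j$, and all other versions earn 0.

By induction, a course of rank $j$ has length at most $2kn_j$. The horizon consists of one course of rank $h$, which fits by the choice of $h$, followed by rounds without rewards. Messages and winners are arbitrary.

Expert $j\in[h]$ cuts the latest message of rank $j$ into $n_j$ equal pieces and plays them in order in that lesson's quiz rounds. At all other times it plays the empty string and earns nothing.

**(a)** Put $n_{h+1}=\infty$. While its age lies in $(n_j,n_{j+1}]$, the learner stores the latest message of rank $j$ seen in that period. Once it has one, it imitates expert $j$. Rewards are nonnegative, so it suffices to bound what expert $j$ earns on the rounds not imitated.

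If $n\le n_{j+1}$, the learner misses at most $\min\{n,2n_j\}$ quiz rounds of rank $j$. They are worth at most $\epsilon_j\sqrt{2nn_j}=A\sqrt{2n}$.

Otherwise let $i\ge j+1$ be the largest rank with $n_i<n$. Distinct courses of rank $i$ are separated by at least $n_{i+1}\ge n$ rounds, so the learner meets at most one. In it, expert $j$ earns at most
$$k^{i-j+1}n_j\epsilon_j=A^2k^{i+j+1}\le A^2k^{2i}\le A\sqrt n .$$

**(b)** Draw the messages independently and uniformly, and let the winners be their pieces. Fix a lesson of rank 1, with message round $u$. Consider the $h$ nested lessons that contain $u$. Let $e_j$ be the fraction of quiz rounds that the learner gets wrong in the lesson of rank $j$.

Given the seed and all other messages, we can encode these $h$ messages as follows. Write down $\sigma_u$. Then, for each quiz round of the $h$ lessons in time order, write one bit saying whether the learner is right. If it is wrong, also write the winner.

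A decoder recovers the messages by running the learner, and the code is prefix-free. Its expected length is therefore at least $hM$:
$$hM\le S+\sum_jn_j+M\sum_j\mathbb Ee_j .$$
Since $\sum_jn_j\le M$ and $S\le(h/2-1)M$, this gives $\sum_j\mathbb Ee_j\ge h/2$.

Average over the lesson of rank 1. For some $j$ and some course $I$ of rank $j$, the learner gets at least half of the rank-$j$ quiz rounds wrong in expectation. Put $w=n_j\epsilon_j=A\sqrt{n_j}$. Expert $j$ earns $kw$ on $I$. The quizzes of lower rank in $I$ are worth $\sum_{i<j}A^2k^{j+i+1}\le2w$ in total. The expected regret on $I$ is thus at least
$$(k/2-2)w\ge\frac{kw}4\ge\frac16A\sqrt{k|I|},$$
using $|I|\le2kn_j$. Some fixed choice of messages attains the average. ∎

## G Proof of Theorem 5

**(a)** Let $b=\lfloor T^{1/k}\rfloor+1$, so that $T<b^k$. Start a copy in every round $s$. If $b^i$ is the largest power of $b$ dividing $s$, stop this copy just before the next multiple of $b^{i+1}$. At most $k(b-1)\le kT^{1/k}$ copies run at once.

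The copy that starts when another stops has a larger exponent $i$. Every interval therefore splits into at most $k$ pieces, each an initial part of some copy's run.

Combine the copies by the specialists rule [18]. Each copy starts with weight 1, and $p_t$ is the weighted average of the running copies' predictions $p^s_t$. Multiply each running weight by $p^s_t(y_t)/p_t(y_t)$ and round it up to a positive multiple of $1/T$. If $p_t(y_t)=0$, skip the update. This cannot happen in an interval on which some comparator has finite loss.

The multiplication preserves total weight, and rounding adds at most 1 per copy over the whole horizon. Every weight is thus at most $2T$ and fits in $O(\log T)$ bits. It follows that the regret against a copy, on any initial part of its run, is at most $\log2T$. Adding $R$ for each piece proves (a).

**(b) The class.** Let
$$B=\lfloor(T/2)^{1/k}\rfloor\ge\max\{2,T^{1/k}/4\},\qquad Q=\big\lceil(4/\delta)(8T^2/\delta)^{2/\delta}\big\rceil .$$
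Take a complete $B$-ary tree of depth $k$ and number its nodes $1,\dots,n$ in post-order. Then $n\le2B^k\le T$, and the subtree of each node $v$ is an interval ending at $v$. We count a node as its own ancestor.

Contexts lie in $[T]$. The outcomes are the elements of $[Q]$, together with a symbol $\star_s$ for each leaf $s$. The class contains $f_0$, which is uniform on $[Q]$ in every context. For each leaf $s$ and each $x\in[Q]$, it also contains
$$f_{s,x}(\cdot\mid v)=\begin{cases}\text{the point mass at }\star_s&\text{if }v<s,\\ \text{the point mass at }x&\text{if }v\text{ is an ancestor of }s,\\ \text{the uniform distribution on }[Q]&\text{otherwise.}\end{cases}$$
Thus $Q\le|\mathcal F|\le QT$.

**The static learner.** The Bayes mixture with uniform prior has regret at most $R=\log|\mathcal F|$. We show that its posterior is determined by $O(kR)$ bits that can be updated online, whatever the order of the contexts. If all likelihoods vanish, it may predict arbitrarily.

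An observation $(v,\star_s)$ has probability 1 under each $f_{s,x}$ if $v<s$, and probability 0 in every other case. To summarize all such observations, record that there were none, or the one leaf consistent with them, or that no leaf is consistent.

Call the other observations *plain*. Let $\mu$ be the minimum of $n$ and their contexts. Every $f_{s,x}$ with $s>\mu$ has likelihood zero. If $s\le\mu$ and a plain context $v$ is an ancestor of $s$, then $s\le\mu\le v$, so $v$ is also an ancestor of $\mu$.

It therefore suffices to store $\mu$ and one record for each of its at most $k+1$ ancestors. A record holds the number of plain observations at that node, and either their common outcome or a conflict flag. These data determine all likelihoods up to a common factor.

When $\mu$ decreases to $\mu'$, each ancestor of $\mu'$ is either an ancestor of $\mu$ or smaller than $\mu$. In the first case its record is available. In the second it has had no earlier plain observation. The summary can thus be maintained online.

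**The lower bound.** Use the contexts $v_t=t$. Under $\mathbb P_0$, the outcomes are independent and uniform on $[Q]$. Under $\mathbb P_s$, draw $x$ uniformly, and generate outcomes from $f_0$ before round $s$ and from $f_{s,x}$ from round $s$ on. The only difference is that $x$ appears at all the ancestors $s=u_0<u_1<\dots<u_k$ of $s$.

For a child $c$ of a node $v$, let $\eta(c)$ be the total variation distance, under $\mathbb P_0$, between the laws of
$$(\omega,\sigma_{v-1},y_c)\quad\text{and}\quad(\omega,\sigma_{v-1},y_v).$$
In the second triple, the last entry is uniform and independent of the others. The outcomes at the $B$ children are independent, so $\sum_c\mathsf I(y_c;\sigma_{v-1}\mid\omega)\le S$. By Pinsker's and Jensen's inequalities, the average of $\eta(c)$ over the children is at most $\sqrt{S/(2B)}$.

Let $Y_i=(\omega,\sigma_{u_i-1},y_{u_i})$, and let $\tau_i$ be the total variation distance between its laws under $\mathbb P_s$ and $\mathbb P_0$. Then $\tau_0=0$.

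Under both measures, the triple $(\omega,\sigma_{u_{i+1}-1},y_{u_i})$ arises from $Y_i$ in the same way: process round $u_i$, then run the learner on fresh uniform outcomes. Under $\mathbb P_s$ this triple equals $Y_{i+1}$. Under $\mathbb P_0$ its law is within $\eta(u_i)$ of the law of $Y_{i+1}$. Hence $\tau_{i+1}\le\tau_i+\eta(u_i)$. For a uniformly random leaf $s$ and every $i\le k$, the bound on $S$ gives
$$\mathbb E_s\tau_i\le k\sqrt{\frac S{2B}}\le\frac\delta4 .$$

Put $Z=\log(\delta Q/4)$. Under $\mathbb P_0$ we have $\mathbb E\,p_t(y_t)\le1/Q$. By Markov's inequality, the loss in round $u_i$ is below $Z$ with probability at most $\delta/4$. This loss is a nonnegative function of $Y_i$. Its expectation under $\mathbb P_s$, averaged over $s$, is therefore at least $(1-\delta/2)Z$.

The generating distribution has loss zero in these $k+1$ rounds. In every other round it has loss $\log Q$. The learner's expected loss there is at least $\log Q$, because the outcome is uniform and independent of the past. For some $s$ and $x$, the expected regret on $[s,T]$ is thus at least $(k+1)(1-\delta/2)Z$.

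Finally, the choice of $Q$ gives
$$R+\log2T\le Z+\log(8T^2/\delta)\le(1+\delta/2)Z .$$
Since $(1-\delta)(1+\delta/2)\le1-\delta/2$, the regret is at least $(1-\delta)(k+1)(R+\log2T)$. ∎
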